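\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tht}{\theta_{\mathrm t}}
\newcommand{\thr}{\theta_{\mathrm r}}
\newcommand{\nus}{\nu_{\mathrm s}}
\newcommand{\nut}{\nu_{\mathrm t}}
\newcommand{\Es}{E_{\mathrm s}}
\newcommand{\Et}{E_{\mathrm t}}
\newcommand{\Bs}{B_{\mathrm s}}
\newcommand{\Bt}{B_{\mathrm t}}
\newcommand{\Ns}{N_{\mathrm s}}
\newcommand{\Nt}{N_{\mathrm t}}

\begin{document}

\title{Beyond the Mean Age: Stochastic Optimality of Two-Thresholds Policies on Fixed-Power Stop-and-Wait Links with I.I.D.\ Attempts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor that reports over an erasure channel spends energy both to sense and to transmit. Gong, Zhu, Chen and Ma showed that two thresholds minimize the mean Age-of-Information (AoI) plus weighted energy when each transmission takes one slot. This paper shows that, at given sensing and transmission rates, two thresholds minimize the whole distribution of the AoI. We consider a stop-and-wait link with one power level, instantaneous sensing, reliable feedback, and i.i.d.\ attempts whose delays have arbitrary laws with finite means. Every causal policy is dominated by one stationary two-thresholds policy, randomized only at its thresholds, that senses and transmits no more often and has a stochastically smaller long-run AoI. Hence two thresholds are optimal, under an energy price or under budgets, for every nondecreasing age penalty that meets an integrability condition. The model also covers bursty outages, if free training reveals them and the usable slots form a renewal process. In the one-slot model with separate sensing and transmission budgets, we give an explicit policy that minimizes all age violation probabilities at once. An example shows that two thresholds can be suboptimal with two power levels.
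\end{abstract}

\begin{IEEEkeywords}
Age-of-information, energy-age tradeoff, stochastic order, threshold policy, two-way delay
\end{IEEEkeywords}

\section{Introduction}
A monitor that tracks a physical process depends on its newest sample. The \emph{age-of-information} (AoI) \cite{kaul} is the time since that sample was taken. A battery-powered sensor keeps the AoI low by spending energy in two ways, sensing and transmitting. After a lost packet it can resend the stored sample, pay for a new one, or sleep.

Gong, Zhu, Chen and Ma \cite[Thm.~2]{gong21} found the best rule on a slotted erasure channel when the cost is the mean AoI plus weighted energy. The sensor sleeps while the AoI at the receiver (AoIR) is below a threshold $\thr$. Otherwise it transmits, and it first takes a new sample if the AoI at the transmitter (AoIT) has reached a threshold $\tht$.

The mean is often not what matters. A control loop cares about missed deadlines, and an estimator about an error that grows nonlinearly with age. One might expect each criterion to need its own policy. We show that once the sensing and transmission rates are fixed, a single two-thresholds policy is best for all such criteria. This remains true when the attempts have i.i.d.\ random delays.

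\subsection{Related Work}
Without sensing energy, one threshold minimizes the mean AoI of automatic repeat-request (ARQ) under a transmission budget \cite{ceran}. Sensing energy was included in \cite{gong18}, which analyzes truncated ARQ without sleep, and in \cite{zhou}, where the thresholds depend on the state. Apart from \cite{gong21}, the closest work is that of Banerjee and Ulukus \cite{bu1}. They minimize the mean AoI in the slotted model under separate sensing and transmission budgets. Their optimal policy mixes at most three two-thresholds policies and comes from a countably infinite linear program. They also give an $\epsilon$-optimal finite program and an explicit $2$-approximation. Their companion paper \cite{bu2} gives a $4$-approximation when the sensor may transmit before delayed feedback arrives, a case we do not treat.

Nonlinear penalties and random delays were studied by Sun \emph{et al.}\ \cite{sun17} and Sun and Cyr \cite{suncyr}. Pan \emph{et al.}\ \cite{pan} treated erasures with two-way delay, assuming bounded feedback delays, bounded waiting times and regenerative policies. In these papers every transmission carries a new sample, so there is no second threshold. Our wake-up rule is taken from \cite{suncyr,pan}. An active rate constraint fixes their threshold, so the case of our main theorem without retransmissions is largely implicit in their work. Preemption with general service times and penalties is studied in \cite{li}, and transmission scheduling over Markov channels in \cite{yao}.

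Optimality in stochastic order is known for last-generated first-served queues with exogenous arrivals \cite{bedewy}. Lower bounds on the AoI tail over erasure channels appear in \cite{sri}. For the linear cost, \cite[Lemma~6]{gong21} and \cite[Thm.~5]{bu1} show that above the wake-up threshold the discounted value function splits into an AoIR part and an AoIT part. Our proof builds on that observation.

\subsection{Main Results}
We assume a stop-and-wait link with one power level, instantaneous sensing, reliable feedback and i.i.d.\ attempts of finite mean duration. The contributions are as follows.
\begin{itemize}
\item Every causal policy is dominated by a stationary two-thresholds policy, randomized only at the thresholds, with no larger rates and a stochastically smaller long-run AoI (Theorem~\ref{thm:main}). The thresholds are explicit in the two rates and do not depend on the penalty.
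\item The proof reverses the usual order of argument. We fix the thresholds and a bounded penalty, and then construct prices at which those thresholds are optimal. The certificate is a potential that splits into an AoIR part and an AoIT part on the \emph{whole} state space.
\item For every nondecreasing penalty that meets an integrability condition, a single two-thresholds policy is optimal under rate or energy budgets (Corollary~\ref{cor:budget}). For the weighted sum it can be taken deterministic, and one monotone scalar equation gives both thresholds (Theorem~\ref{thm:weighted}). The linear slotted case recovers \cite[Thm.~2]{gong21}.
\item In the slotted model with separate budgets, an explicit policy minimizes every violation probability at once (Theorem~\ref{thm:slotted}). In particular, it solves the problem of \cite{bu1} exactly, without a linear program.
\item With two power levels, two thresholds can be suboptimal even for the mean AoI (Proposition~\ref{prop:power}).
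\end{itemize}

Sec.~\ref{sec:model} sets up the model and Sec.~\ref{sec:price} constructs the prices. Sec.~\ref{sec:main} proves stochastic optimality and Sec.~\ref{sec:find} computes the thresholds. Sec.~\ref{sec:num} gives examples and Sec.~\ref{sec:end} concludes. The longer proofs are in the Appendix.

\section{System Model and Problem Formulation}\label{sec:model}
The sensor acts at epochs $0=\tau_0<\tau_1<\cdots$, and the time between two epochs is a \emph{stage}. At an epoch it may first sense. This takes no time, costs $\Es\ge0$, and overwrites a one-packet buffer. The sensor then either transmits the stored packet, if there is one, or sleeps.

A transmission costs $\Et\ge0$. With probability $p\in(0,1)$ it fails, and the stage lasts a random time $X$. With probability $q=1-p$ it succeeds, the packet reaches the monitor after a time $Y\ge0$, and the stage lasts $T\ge Y$. The sensor knows the outcome at the next epoch, and an acknowledged packet leaves the buffer. Sleep follows one of two models:
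\begin{itemize}
\item[(R)] a sleep stage lasts a random time $Z$;
\item[(F)] the sensor freely picks its length in $(0,1]$, and sleeps longer by repetition.
\end{itemize}
The variables $X,T,Z$ are positive with finite means, and $Y$ may depend on $T$. Each stage uses a fresh draw, independent of the past. A \emph{policy} chooses each action from the past, possibly at random. Under (F), it must use a finite expected number of epochs in every bounded interval.

\textbf{Remark 1.} The \emph{slotted model} of \cite{gong21,bu1} is (R) with $X=Y=T=Z=1$ and a positive integer initial AoIR. In \cite{gong21} an acknowledged packet may be resent, but that is only a costly way to sleep. A link with random two-way delay, as in \cite{pan}, is (F) with forward delay $Y$ and round-trip times $X,T$.

\textbf{Remark 2.} Some correlated channels are also covered. Suppose each slot is either in outage, where every packet is lost, or usable, where a packet is lost independently with probability $p$. Free training reveals which at the start of the slot. Let the usable slots form a renewal process that starts at $0$ and has finite mean gap. A two-state Markov channel whose bad state is an outage is an example. Transmitting in an outage is useless, and postponing a sensing action to the next usable slot only makes the packet fresher. So we may take the usable slots as epochs. This gives (R) with $Y=1$ and $X,T,Z$ distributed as the gap.

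\subsection{Definitions of AoI and Penalties}
\begin{definition}
The AoIR $\Delta(t)$ is the age of the newest packet at the monitor. The AoIT is the age of the stored packet, and is $\infty$ if the buffer is empty. The state at an epoch is $(i,j)=(\mathrm{AoIT},\mathrm{AoIR})$. The initial state is $(\infty,j_0)$.
\end{definition}

Let $S_n$ and $U_n$ be sums of $n$ independent copies of $X$ and $Z$, respectively. Let $S=S_M$, where $M$ is independent and $\Pr(M=n)=qp^n$ for $n\ge0$. Thus $S$ is the time lost to failures when the sensor transmits until it succeeds, and $m=\E S+\E T$ is the mean length of such a busy period. Let $D$ be the time from its start to the delivery, distributed as the sum of independent copies of $S$ and $Y$. In every formula, $D$ is independent of the other variables.

\begin{definition}
A \emph{penalty} is a nondecreasing function $f:[0,\infty)\to[0,\infty)$, and $f(\infty)=\sup f$. It is \emph{admissible} if $\E\int_0^{x+Z+T+D}f<\infty$ for all $x\ge0$. Here $Z,T,D$ are independent, and $Z=0$ under (F).
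\end{definition}

Bounded penalties are admissible. In the slotted model, admissibility means $\sum_jp^jf(j)<\infty$.

\subsection{Energy-Age Tradeoff Problems}
Let $\Ns(t)$ and $\Nt(t)$ count the sensing actions and the transmissions begun in $[0,t)$. Put
\begin{align*}
\bar f(t)=\frac1t\E\int_0^tf(\Delta(u))\,\mathrm du,\qquad
\bar\nu_{\mathrm s}(t)=\frac{\E\Ns(t)}{t},\qquad
\bar\nu_{\mathrm t}(t)=\frac{\E\Nt(t)}{t}.
\end{align*}
The choice $f(x)=x$ gives the mean AoI, and $f(x)=\mathbf 1\{x>a\}$ gives the probability of violating the deadline $a$. For a weight $\omega>0$, the weighted problem is
\begin{align}
\min\ \limsup_{t\to\infty}\big[\bar f(t)+\omega\Es\bar\nu_{\mathrm s}(t)+\omega\Et\bar\nu_{\mathrm t}(t)\big].\label{eq:weighted}
\end{align}
For finitely many triples $u_l,v_l,B_l\ge0$, the budget problem is
\begin{align}
\min\ \limsup_{t\to\infty}\bar f(t)\quad\text{s.t.}\quad
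\limsup_{t\to\infty}\big[u_l\bar\nu_{\mathrm s}(t)+v_l\bar\nu_{\mathrm t}(t)\big]\le B_l\ \text{ for all }l.\label{eq:budget}
\end{align}

\subsection{Two-Thresholds Policies}
\begin{definition}
Let $\tht,\thr\in[0,\infty]$ and $\alpha,\beta\in[0,1]$. In state $(i,j)$, the \emph{two-thresholds policy} $\theta=(\tht,\alpha,\thr,\beta)$ acts as follows.
\begin{itemize}
\item It sleeps if $j<\thr$, and with probability $\beta$ if $j=\thr$. Under (F), $\beta=0$ and the sleep lasts $\min\{1,\thr-j\}$.
\item If it does not sleep, it resends the stored packet if $i<\tht$, and with probability $\alpha$ if $i=\tht<\infty$. In all other cases it senses and transmits.
\end{itemize}
\end{definition}
The policies of \cite{gong21} have $\alpha=\beta=0$.

Suppose $\thr<\infty$. Put $\kappa(0)=1$, and $\kappa(i)=\mathbf 1\{i<\tht\}+\alpha\mathbf 1\{i=\tht\}$ for $i>0$. Let $d=\E\kappa(S)$. Let $I$ be independent of $(Y,T)$, with law given by $\E\phi(I)=\E[\kappa(S)\phi(S)]/d$. Let $W(j)\ge j$ be the AoIR at the first transmission when $\theta$ starts from $(\infty,j)$. The mean sleep time $\sigma=\E[W(I+T)-I-T]$ is
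\begin{align}
\sigma=\begin{cases}
\E Z\,\big(\rho([0,\thr))+\beta\rho(\{\thr\})\big)&\text{under (R)},\\
\E(\thr-I-T)^+&\text{under (F)}.
\end{cases}\label{eq:sigma}
\end{align}
The first line is Wald's identity, with $\rho(\cdot)=\sum_{n\ge0}\Pr(I+T+U_n\in\cdot)$. The measure $\rho$ is finite on bounded sets and has infinite total mass.

Put $\eta=1/(m+\sigma)$, and let $\Delta_\theta$ have the density
\begin{align}
x\mapsto\eta\Pr\big(I+Y\le x<W(I+T)+D\big).\label{eq:density}
\end{align}
This integrates to one, because $\E[W(I+T)+D-I-Y]=\sigma+m$.

\begin{lemma}\label{lem:perf}
Under $\theta$ with $\thr<\infty$, the rates $\bar\nu_{\mathrm s}(t)$ and $\bar\nu_{\mathrm t}(t)$ converge to $\nus(\theta)=\eta/d$ and $\nut(\theta)=\eta/q$. For every admissible $f$, $\bar f(t)\to\E f(\Delta_\theta)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:perf}.
\end{proof}

If $\thr=\infty$, the sensor always sleeps. Then both rates are zero and $\bar f(t)\to f(\infty)$, so we set $\Delta_\theta=\infty$.

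\section{Associated Priced Problem}\label{sec:price}
Fix an admissible $f$. Let $g(j)=\E f(j+D)$ be the expected penalty just before delivery when a busy period starts at AoIR $j$. Define the nondecreasing function
\begin{align*}
\gamma(j)=\frac{1}{\E Z}\E\int_j^{j+Z}g\quad\text{under (R)},\qquad \gamma(j)=g(j)\quad\text{under (F)}.
\end{align*}
It is finite, and $\gamma\ge f$. Let $\lambda$ be a real number with $\lambda\le\gamma(x)$ for some $x$. Write $f_\lambda=f-\lambda$ and set
\begin{align}
\Gamma_\lambda(j)&=\begin{cases}
\E Z\,\sum_{n\ge0}\E\big(\lambda-\gamma(j+U_n)\big)^+&\text{under (R)},\\
\int_j^\infty(\lambda-\gamma)^+&\text{under (F)},
\end{cases}\label{eq:Gamma}\\
A_\lambda(i)&=\E\int_{i+Y}^{i+T+D}f_\lambda-\E\Gamma_\lambda(i+T).\label{eq:A}
\end{align}
One can read $\Gamma_\lambda(j)$ as the gain still available from sleep at AoIR $j$. Likewise, $A_\lambda(i)$ is the excess penalty between two deliveries when the first packet was sent at age $i$.

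\begin{lemma}\label{lem:mono}
The function $\Gamma_\lambda$ is nonnegative, bounded, continuous and nonincreasing, and it vanishes wherever $\gamma\ge\lambda$. The function $A_\lambda$ is finite, continuous and nondecreasing. Under (R), $\gamma$ is continuous.
\end{lemma}
\begin{proof}
Let $\gamma(x)\ge\lambda$. Under (R), the $n$th term of the sum in \eqref{eq:Gamma} is at most $\lambda^+\Pr(U_n<x)$, which is summable. Under (F), $\Gamma_\lambda\le\lambda^+x$. Since $\gamma$ is nondecreasing, $\Gamma_\lambda$ is nonincreasing and vanishes as claimed. The first term of \eqref{eq:A} integrates a nondecreasing function over a window that slides with $i$, so $A_\lambda$ is nondecreasing. Finiteness and continuity follow from admissibility and dominated convergence.
\end{proof}

The next lemma lets us pass from epochs to clock time. Let $n(t)$ be the number of epochs in $[0,t)$.

\begin{lemma}\label{lem:over}
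Under every policy, $\E n(t)<\infty$ and $\E\tau_{n(t)}=t+o(t)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:over}.
\end{proof}

We can now show that any thresholds with $\thr<\infty$ are optimal for any bounded penalty, once sensing and transmission are suitably priced.

\begin{proposition}\label{prop:price}
Let $\theta$ be a two-thresholds policy with $\thr<\infty$, and let $f$ be a bounded penalty. There are prices $c\in\mathbb R$ and $s\ge0$, with $s=0$ if $\tht=0$, such that every policy satisfies
\begin{align}
\liminf_{t\to\infty}\big[\bar f(t)+s\bar\nu_{\mathrm s}(t)+c\bar\nu_{\mathrm t}(t)\big]\ge\E f(\Delta_\theta)+s\nus(\theta)+c\nut(\theta).\label{eq:price}
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:price}.
\end{proof}

The price $c$ may be negative. This does no harm, since we will compare policies with equal transmission rates.

\section{Stochastically Optimal Policy}\label{sec:main}
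We first attach a two-thresholds policy $\theta(\nu)$ to each pair of rates in the triangle
\begin{align*}
\mathcal R=\{\nu=(\nus,\nut):\ 0\le q\nut\le\nus\le\nut\le1/(qm)\}.
\end{align*}
For $\nu=0$, take $\thr=\infty$. Otherwise $q\nut/\nus\in[q,1]$. Let $\tht$ be the smallest $x\in[0,\infty]$ with $\Pr(S\le x)\ge q\nut/\nus$. Choose $\alpha$, and then $(\thr,\beta)$, so that
\begin{align}
\Pr(S<\tht)+\alpha\Pr(S=\tht)=\frac{q\nut}{\nus},\qquad \sigma=\frac{1}{q\nut}-m.\label{eq:match}
\end{align}
The second equation has a solution with $\thr<\infty$, because \eqref{eq:sigma} takes every value in $[0,\infty)$ as $(\thr,\beta)$ varies. By \eqref{eq:match}, $d=q\nut/\nus$ and $\eta=q\nut$. Lemma~\ref{lem:perf} then shows that $\theta(\nu)$ has the rates $\nu$. Since $\Pr(S=0)=q$, we have $\tht=0$ when $\nus=\nut$.

\begin{theorem}\label{thm:main}
Take any policy and any times $t_n\to\infty$ along which $\bar\nu_{\mathrm s}(t_n)\to\nus\in[0,\infty]$ and $\bar\nu_{\mathrm t}(t_n)\to\nut$. Then $\nu^\circ=(\min\{\nus,\nut\},\nut)$ lies in $\mathcal R$. The two-thresholds policy $\theta=\theta(\nu^\circ)$ has the rates $\nu^\circ$, and
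\begin{align}
\liminf_{n\to\infty}\bar f(t_n)\ge\E f(\Delta_\theta)\quad\text{for every penalty }f.\label{eq:main}
\end{align}
In particular, for all deadlines $a$ simultaneously,
\begin{align*}
\liminf_{n\to\infty}\frac1{t_n}\int_0^{t_n}\Pr(\Delta(u)>a)\,\mathrm du\ge\Pr(\Delta_\theta>a).
\end{align*}
\end{theorem}
\begin{proof}
Of the transmissions begun before $t$, an expected number $q\E\Nt(t)$ succeed. Each success uses a different packet, so $q\nut\le\nus$. These transmissions end by $\tau_{n(t)}$, and their total length has mean $(p\E X+q\E T)\E\Nt(t)=qm\E\Nt(t)$. Lemma~\ref{lem:over} gives $qm\nut\le1$. Hence $\nu^\circ\in\mathcal R$.

Suppose $\nut=0$. Each packet at the monitor keeps $\Delta\le a$ for a time of at most $a$. So the expected time in $[0,t]$ with $\Delta\le a$ is at most $a(1+q\E\Nt(t))$. It follows that $\liminf_n\bar f(t_n)\ge f(a)$ for all $a$, which is \eqref{eq:main}.

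Suppose $\nut>0$ and $f$ is bounded. Apply Proposition~\ref{prop:price} to $\theta$, along the times $t_n$. The terms with $c$ cancel, since $\nut(\theta)=\nut$. If $\nus\le\nut$, the terms with $s$ cancel as well. If $\nus>\nut$, then $\tht=0$ and so $s=0$. This proves \eqref{eq:main}. For unbounded $f$, apply the result to $\min\{f,L\}$ and let $L\to\infty$.
\end{proof}

Every policy has such a sequence $t_n$. So every policy is dominated by one two-thresholds policy in both upper limiting rates and in all admissible penalties at once.

\begin{corollary}\label{cor:budget}
For every admissible $f$, the minimum in \eqref{eq:budget} is attained by a single two-thresholds policy.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:perf}, it suffices to minimize $\Phi(\nu)=\E f(\Delta_{\theta(\nu)})$ over the $\nu\in\mathcal R$ that meet the budgets. This set is compact and contains $0$, so we need only lower semicontinuity. Let $f$ be bounded. At $\nu\ne0$, use the prices of $\theta(\nu)$ and apply \eqref{eq:price} to the policy $\theta(\nu')$. This gives $\Phi(\nu')\ge\Phi(\nu)-(s,c)\cdot(\nu'-\nu)$. At $0$, \eqref{eq:density} gives $\Phi(\nu')\ge f(a)(1-aq\nu'_{\mathrm t})$ for every $a$. Thus $\Phi$ is lower semicontinuous. For unbounded $f$, it is a supremum of such functions.
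\end{proof}

In Corollary~\ref{cor:budget}, the best rates within the budgets may depend on $f$. Theorem~\ref{thm:slotted} below removes this dependence in the slotted model with separate budgets.

\section{Finding the Optimal Thresholds}\label{sec:find}
When the rates are given, \eqref{eq:match} determines the thresholds. We turn to the weighted problem. For $\lambda<f(\infty)$, define
\begin{align*}
b_\lambda(i)=-\omega\Et-qA_\lambda(i),\qquad \Psi(\lambda)=b_\lambda(0)+\sum_{n\ge1}p^n\E\,b_\lambda(S_n)^+.
\end{align*}
Here $b_\lambda(i)$ is the net gain from sending a packet of age $i$ once, and $\Psi(\lambda)$ is the total gain from one sample. At the optimum, this total equals the price of the sample.

\begin{theorem}\label{thm:weighted}
Let $f$ be admissible. Then $\Psi$ is finite, convex and strictly increasing on $(-\infty,f(\infty))$. If $\Psi(\lambda^*)=\omega\Es$ for some $\lambda^*$ in this interval, then $\lambda^*$ is the minimum of \eqref{eq:weighted}. It is attained by the two-thresholds policy with $\alpha=\beta=0$ and
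\begin{align}
\thr=\inf\{j\ge0:\gamma(j)\ge\lambda^*\},\qquad \tht=\inf\{i\ge0:b_{\lambda^*}(i)\le0\}.\label{eq:thresholds}
\end{align}
If there is no such $\lambda^*$, then $f$ is bounded and always sleeping is optimal.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:weighted}.
\end{proof}

For the cost of \cite{gong21}, the line search over $\tht$ reduces to one piecewise linear equation. Moreover, up to rounding, the gap between the thresholds does not depend on $\Es$.

\begin{corollary}\label{cor:linear}
In the slotted model, let $f(x)=\lfloor x\rfloor$ and $\Es>0$. Put
\begin{align*}
w(y)=y+q\sum_{k\ge1}(y-k)^+,\qquad \delta=\min_{n\in\{0,1,\dots\}}\frac{\omega\Et+qn(n+1)/2}{1+qn}.
\end{align*}
Let $x^*$ be the unique solution of $\sum_{i\ge0}p^i\big(w(x-i)-\omega\Et\big)^+=\omega\Es$. Then $\thr=\lceil x^*\rceil$ and $\tht=\lceil x^*-\delta\rceil$ are optimal, with cost $x^*+1/q$.
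\end{corollary}
\begin{proof}
Here $\gamma(j)=j+1/q$ and $q\E\int_{i+1}^{i+1+D}f_\lambda=\gamma(i)-\lambda$. With $x=\lambda-1/q$, this gives $b_\lambda(i)=w(x-i)-\omega\Et$. Since $w(y)=\max_{n\ge0}[(1+qn)y-qn(n+1)/2]$, we have $w(y)\le\omega\Et$ exactly when $y\le\delta$. For $x\le\delta$, the stated sum is zero and $\Psi\le0$. For $x>\delta$, the sum equals $\Psi$. Now apply Theorem~\ref{thm:weighted}. The ages at epochs are integers, so the thresholds may be rounded up.
\end{proof}

Finally, consider the slotted model with separate budgets $\Bs,\Bt>0$. Starting from $Q_0=1$, define
\begin{align}
P_j=\min\{(1-p^j)\Bs,\ q\Bt,\ qQ_{j-1}\},\qquad Q_j=Q_{j-1}-P_j,\qquad j\ge1.\label{eq:rec}
\end{align}
The three terms are the limits set by sensing, by transmission and by the channel. After finitely many steps the third is the smallest, and from then on $P_j$ decays geometrically.

\begin{theorem}\label{thm:slotted}
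In the slotted model, every policy with $\limsup_t\bar\nu_{\mathrm s}(t)\le\Bs$ and $\limsup_t\bar\nu_{\mathrm t}(t)\le\Bt$ satisfies
\begin{align}
\liminf_{K\to\infty}\frac1K\sum_{k<K}\Pr(\Delta(k)>j)\ge Q_j,\qquad j=0,1,\dots\label{eq:tail}
\end{align}
Let $P^*=\max_jP_j$, and let $\thr$ be the largest $j$ with $P_j=P^*$. Define the integer $\tht\ge1$ and $\alpha,\beta\in[0,1)$ by
\begin{align}
1-p^{\tht}+\alpha qp^{\tht}=\frac{qP^*}{P_1},\qquad p+q\beta=\frac{P_{\thr+1}}{P^*}.\label{eq:explicit}
\end{align}
This two-thresholds policy meets both budgets, and its averages in \eqref{eq:tail} converge to $Q_j$ for every $j$. It is therefore optimal for all admissible penalties at once. The least long-run mean of $\Delta(k)$ is $\sum_{j\ge0}Q_j$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:slotted}.
\end{proof}

\section{Numerical Results}\label{sec:num}
The examples below are evaluated directly from the formulas. The table applies Corollary~\ref{cor:linear} with $p=0.2$ and $\Es=1$. Its first two rows agree with the thresholds reported in \cite{gong21}.
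\begin{center}
\begin{tabular}{cc|ccc}
$\omega$&$\Et$&$\delta$&$x^*$&$(\tht,\thr)$\\\hline
$2$&$1$&$14/9$&$32/13$&$(1,3)$\\
$15$&$1$&$27/5$&$1535/199$&$(3,8)$\\
$15$&$2$&$262/33$&$1178/121$&$(2,10)$
\end{tabular}
\end{center}

Next take $p=1/2$, $\Bs=1/5$ and $\Bt=1/3$. This lies in the regime $q\Bt<\Bs<\Bt$, where \cite{bu1} uses its linear program. The recursion \eqref{eq:rec} gives
\begin{align*}
(P_1,P_2,\dots)=\left(\tfrac1{10},\tfrac3{20},\tfrac16,\tfrac16,\tfrac16,\tfrac18,\tfrac1{16},\dots\right).
\end{align*}
So $(\tht,\alpha,\thr,\beta)=(2,\frac23,5,\frac12)$ is optimal for every deadline, and the least mean of $\Delta(k)$ is $4.15$.

The last example concerns power control, which \cite{gong21} lists as future work. It shows that our assumption of one power level cannot be dropped.

\begin{proposition}\label{prop:power}
In the slotted model, let $f(x)=\lfloor x\rfloor$, $\omega=1/8$ and $\Es=11$. Let each transmission use either energy $4$ with error probability $1/2$, or energy $35$ with no error. Some policy has weighted cost $7/2$. Every stationary policy with cost at most $7/2$ resends in state $(1,3)$ and senses in state $(1,5)$. Hence no two-thresholds policy is optimal, whatever stationary rule selects its power.
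\end{proposition}
\begin{proof}
See Appendix~\ref{app:power}.
\end{proof}

\section{Conclusion}\label{sec:end}
On a fixed-power stop-and-wait link with i.i.d.\ attempts, instantaneous sensing and reliable feedback, two thresholds give the stochastically smallest long-run AoI at given rates. The ratio of the rates fixes the AoIT threshold, and the transmission rate then fixes the AoIR threshold. The penalty matters only in choosing the rates. Power control can break this structure. Hybrid ARQ, Markov channels with several usable states, and transmission ahead of delayed feedback are not covered here.

\appendix

\subsection{Proof of Lemma~\ref{lem:perf}}\label{app:perf}
After a failure the AoIR exceeds $\thr$, so a sensor that has woken up transmits until it succeeds. Call this busy period, together with the possibly empty sleep after it, a \emph{cycle}. A cycle starts with a new packet, and its sensing decisions use only the AoIT. Its sleep depends only on the age of the delivered packet and on fresh draws. So the cycles are i.i.d.

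The ages $S_0<S_1<\cdots$ at which a packet can be sent are distinct, so at most one equals $\tht$. The packet is therefore delivered by attempt $n+1$, begun at an age in a set $C$, with probability $qp^n\E[\kappa(S_n);S_n\in C]$. Thus each packet is delivered with probability $d$, and the successful attempt begins at an age distributed as $I$. On average, a cycle lasts $m+\sigma$ and contains $1/q$ transmissions and $1/d$ packets. By the renewal-reward theorem \cite[Sec.~3.6]{ross}, an expected reward per unit time tends to the mean reward per cycle divided by the mean cycle length. This gives the rates.

The penalty accumulated between deliveries $n$ and $n+1$ is
\begin{align*}
R_n=\int_{I_n+Y_n}^{W_n+D_{n+1}}f,
\end{align*}
where subscripts name the cycle and $W_n$ is the AoIR at the end of cycle $n$. By \eqref{eq:density}, $\eta\E R_1=\E f(\Delta_\theta)\in[0,\infty]$. Since $R_n$ depends only on cycles $n$ and $n+1$, the strong law applies to the odd and even terms separately. Hence $t^{-1}\int_0^tf(\Delta)\to\eta\E R_1$ almost surely. Fatou's lemma gives $\liminf_t\bar f(t)\ge\eta\E R_1$.

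For the reverse bound, let $R_0$ be the penalty before the first delivery. Every sleep stage starts at an AoIR of at most $\thr$. So $\E R_0$ is at most $\E\int_0^{j_0+D}f$ plus the expected number of initial sleep stages times $\E\int_0^{\thr+Z+D}f$, where $Z=0$ under (F). This is finite. Now
\begin{align*}
\int_0^tf(\Delta)\le R_0+\sum_{n\ge1}R_n\mathbf 1\{\text{cycle $n$ starts by time $t$}\}.
\end{align*}
Each $R_n$ is independent of its indicator, and the expected number of cycles started by time $t$ is $\eta t+o(t)$. So $\limsup_t\bar f(t)\le\eta\E R_1$.

\subsection{Proof of Lemma~\ref{lem:over}}\label{app:over}
Call a stage \emph{random} unless it is a sleep stage under (F). In that model, omit $Z$ below. Let $\varepsilon>0$ be the least of $\E\min\{X,1\}$, $\E\min\{T,1\}$ and $\E\min\{Z,1\}$. Since
\begin{align*}
\sum_{k:\,\tau_k<t}\min\{\tau_{k+1}-\tau_k,1\}\le t+1,
\end{align*}
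the expected number of random stages begun before $t$ is at most $(t+1)/\varepsilon$. This gives $\E n(t)<\infty$ under (R). Under (F) it is assumed.

For $L\ge1$, we have $0\le\tau_{n(t)}-t\le L+\sum_{k<n(t)}(\tau_{k+1}-\tau_k-L)^+$, and only random stages contribute to the sum. Hence
\begin{align*}
\E\tau_{n(t)}-t\le L+\frac{t+1}{\varepsilon}\,\E\big[(X-L)^++(T-L)^++(Z-L)^+\big].
\end{align*}
Divide by $t$, let $t\to\infty$, and then let $L\to\infty$.

\subsection{Proof of Proposition~\ref{prop:price}}\label{app:price}
\emph{(a) The prices.} Take $\lambda=\gamma(\thr)$, and write $\Gamma=\Gamma_\lambda$ and $A=A_\lambda$. Then $\gamma\le\lambda$ on $[0,\thr]$, and $\Gamma=0$ on $[\thr,\infty)$. Since $f$ is bounded, $A$ is bounded and has a limit $A(\infty)$. Define
\begin{align*}
c=-qA(\tht),\qquad b(i)=-c-qA(i),\qquad \psi(i)=\sum_{n\ge0}p^n\E\,b(i+S_n)^+,\qquad s=\psi(0),
\end{align*}
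and put $\psi(\infty)=0$. By Lemma~\ref{lem:mono}, $b$ is nonincreasing, with $b(i)\ge0$ for $i\le\tht$ and $b(i)\le0$ for $i\ge\tht$. So $\psi$ is bounded, nonnegative and nonincreasing, and it vanishes on $[\tht,\infty]$. In particular $s\ge0$, and $s=0$ if $\tht=0$. For finite $i$,
\begin{align}
\psi(i)=b(i)^++p\E\psi(i+X).\label{eq:psi}
\end{align}

\emph{(b) The potential.} Let $G(j)=\E\int_j^{j+D}f_\lambda$, which is bounded. Conditioning on the first attempt gives
\begin{align}
G(j)=q\E\int_j^{j+Y}f_\lambda+p\E\Big[\int_j^{j+X}f_\lambda+G(j+X)\Big].\label{eq:G1}
\end{align}
For $z\ge0$ we also have
\begin{align}
\int_j^{j+z}f_\lambda+G(j+z)-G(j)=\E\int_{j+D}^{j+z+D}f_\lambda=\int_j^{j+z}(g-\lambda).\label{eq:G2}
\end{align}
Define the bounded function
\begin{align*}
h(i,j)=G(j)-\Gamma(j)-\psi(i).
\end{align*}
With it, \eqref{eq:A} reads
\begin{align}
A(i)=\E\Big[\int_{i+Y}^{i+T}f_\lambda+h(\infty,i+T)\Big].\label{eq:A2}
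\end{align}

\emph{(c) One operation.} Charge $f_\lambda(\Delta)$ per unit time, $s$ per sensing action and $c$ per transmission. The \emph{slack} of an operation in state $(i,j)$ is its expected charge plus the expected change in $h$. We show that every slack is nonnegative.

\emph{Sensing} moves $(i,j)$ to $(0,j)$. Its slack is $s+h(0,j)-h(i,j)=\psi(i)\ge0$. This is zero if $i\ge\tht$.

\emph{Sleeping} under (R) moves $(i,j)$ to $(i+Z,j+Z)$. By \eqref{eq:Gamma}, $\Gamma(j)-\E\Gamma(j+Z)=\E Z\,(\lambda-\gamma(j))^+$. With \eqref{eq:G2}, the slack is
\begin{align*}
\E Z\,(\gamma(j)-\lambda)^++\psi(i)-\E\psi(i+Z)\ge0.
\end{align*}
This is zero if $i=\infty$ and $j\le\thr$. Under (F), a sleep of length $z$ likewise has slack
\begin{align*}
\int_j^{j+z}(\gamma-\lambda)^++\psi(i)-\psi(i+z)\ge0.
\end{align*}
This is zero if $i=\infty$ and $j+z\le\thr$.

\emph{Transmitting} requires $i<\infty$. By \eqref{eq:A2}, and then \eqref{eq:G1} and \eqref{eq:psi}, its slack is
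\begin{align*}
&c+q\E\int_j^{j+Y}f_\lambda+qA(i)+p\E\Big[\int_j^{j+X}f_\lambda+h(i+X,j+X)\Big]-h(i,j)\\
&\qquad=\big[\Gamma(j)-p\E\Gamma(j+X)\big]+\big[\psi(i)-p\E\psi(i+X)-b(i)\big]\\
&\qquad=\big[\Gamma(j)-p\E\Gamma(j+X)\big]+\big[b(i)^+-b(i)\big].
\end{align*}
The first bracket is nonnegative because $\Gamma$ is nonnegative and nonincreasing. The second is clearly nonnegative. Both are zero if $j\ge\thr$ and $i\le\tht$.

The policy $\theta$ starts with an empty buffer and never sleeps after a failure. So it sleeps only when $i=\infty$, and in the ranges of $j$ just listed. It senses only when $i\ge\tht$. It transmits only when $j\ge\thr$ and, after any sensing, $i\le\tht$. Thus all its slacks are zero.

\emph{(d) Summation.} The event $\{k<n(t)\}=\{\tau_k<t\}$ is known at epoch $k$. The absolute charge of a stage has bounded conditional mean, $h$ is bounded, and $\E n(t)<\infty$. So we may sum over the stages $k<n(t)$ and take expectations. The changes in $h$ telescope, and every policy satisfies
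\begin{align*}
\E\Big[\int_0^{\tau_{n(t)}}f_\lambda(\Delta(u))\,\mathrm du+s\Ns(t)+c\Nt(t)\Big]\ge-2\sup|h|.
\end{align*}
Under $\theta$, the left side is also at most $2\sup|h|$. By Lemma~\ref{lem:over}, replacing $\tau_{n(t)}$ with $t$ changes it by $o(t)$. Hence the left side of \eqref{eq:price} is at least $\lambda$ for every policy, and under $\theta$ the bracket in \eqref{eq:price} tends to $\lambda$. By Lemma~\ref{lem:perf}, $\lambda$ equals the right side of \eqref{eq:price}.

\subsection{Proof of Theorem~\ref{thm:weighted}}\label{app:weighted}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:perf}, it suffices to minimize
\begin{align*}
J(\theta)=\E f(\Delta_\theta)+\omega\Es\nus(\theta)+\omega\Et\nut(\theta)
\end{align*}
over two-thresholds policies. We use Dinkelbach's linearization of a ratio \cite{dink}. Fix $\lambda<f(\infty)$. Let $\theta_\lambda$ be the policy \eqref{eq:thresholds} with $\lambda$ in place of $\lambda^*$. Its AoIR threshold is finite, because $\gamma\ge f$.

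Let $\theta$ have $\thr<\infty$. We claim that
\begin{align}
\E\int_j^{W(j)}(\lambda-g)\le\Gamma_\lambda(j),\label{eq:stop}
\end{align}
with equality for $\theta_\lambda$. Under (F), this is immediate from \eqref{eq:Gamma}. Under (R), the left side equals
\begin{align*}
\E Z\,\sum_{n\ge0}\E\big[\lambda-\gamma(j+U_n);\ \text{the first $n+1$ stages are sleep stages}\big].
\end{align*}
This is at most $\Gamma_\lambda(j)$. Since $\gamma$ is continuous, $\theta_\lambda$ sleeps exactly while $\gamma<\lambda$, which gives equality.

Put $A^\theta(i)=\E\int_{i+Y}^{W(i+T)+D}f_\lambda$. Split this integral at $i+T+D$ and use \eqref{eq:stop} with $j=i+T$. We obtain $A^\theta(i)\ge A_\lambda(i)$, with equality for $\theta_\lambda$. By \eqref{eq:density} and Lemma~\ref{lem:perf},
\begin{align*}
\frac{J(\theta)-\lambda}{\nus(\theta)}
&=\omega\Es+d\,\E\Big[\frac{\omega\Et}{q}+A^\theta(I)\Big]
=\omega\Es+\sum_{n\ge0}p^n\E\big[\kappa(S_n)\big(\omega\Et+qA^\theta(S_n)\big)\big]\\
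&\ge\omega\Es-\sum_{n\ge0}p^n\E\big[\kappa(S_n)b_\lambda(S_n)\big]\ge\omega\Es-\Psi(\lambda).
\end{align*}
Both inequalities are equalities for $\theta_\lambda$. For the second, note that $b_\lambda$ is continuous and nonincreasing, so $\theta_\lambda$ has $\kappa(i)=\mathbf 1\{b_\lambda(i)>0\}$ for $i>0$. Also, $\Psi(\lambda)$ is finite, since $b_\lambda(S_n)^+\le b_\lambda(0)^+$. Therefore
\begin{align}
\Psi(\lambda)-\omega\Es=\max_{\theta:\,\thr<\infty}\frac{\lambda-J(\theta)}{\nus(\theta)},\label{eq:dink}
\end{align}
and $\theta_\lambda$ attains the maximum.

As a maximum of affine functions with positive slopes, $\Psi$ is convex and strictly increasing, and hence continuous. If $\Psi(\lambda^*)=\omega\Es$, then \eqref{eq:dink} gives $J(\theta)\ge\lambda^*=J(\theta_{\lambda^*})$ whenever $\thr<\infty$. Always sleeping costs $f(\infty)>\lambda^*$, so $\theta_{\lambda^*}$ is optimal.

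Now suppose there is no root. Since $J\ge0$, we have $\Psi(\lambda)<\omega\Es$ for $\lambda<0$, and by continuity for all $\lambda<f(\infty)$. Then \eqref{eq:dink} gives $J(\theta)\ge f(\infty)$ for every $\theta$, so always sleeping is optimal. Finally, $J(\theta_\lambda)$ is finite, so $f(\infty)<\infty$.

\subsection{Proof of Theorem~\ref{thm:slotted}}\label{app:slotted}
Write $C_j=\min\{(1-p^j)\Bs,q\Bt\}$. This sequence is positive and nondecreasing.

\emph{(a) Lower bound.} Fix $j\ge1$. Each packet, including the one initially at the monitor, accounts for at most one $k$ with $\Delta(k)=j$. A sensed packet can do so only if one of its first $j$ attempts succeeds. Given that it is sensed, this has probability at most $1-p^j$. Also, the expected number of deliveries in $K$ slots is $q\E\Nt(K)$. Hence
\begin{align*}
\sum_{k<K}\Pr(\Delta(k)=j)\le1+\min\{(1-p^j)\E\Ns(K),\ q\E\Nt(K)\}.
\end{align*}
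Whatever the action, a slot brings no delivery with probability at least $p$. So $\Pr(\Delta(k+1)>j)\ge p\Pr(\Delta(k)>j-1)$. Let $Q'_j$ be the left side of \eqref{eq:tail}. The two bounds give
\begin{align*}
Q'_0=1,\qquad Q'_j\ge\max\{Q'_{j-1}-C_j,\ pQ'_{j-1}\}.
\end{align*}
By \eqref{eq:rec}, $Q_j$ satisfies the same recursion with equality. Induction proves \eqref{eq:tail}.

\emph{(b) The shape of $P_j$.} The $Q_j$ are positive and decreasing. There is a first $n$ with $qQ_{n-1}<C_n$, since otherwise $Q_j\le1-jC_1$ for all $j$. Then $P_j=C_j$ for $j<n$. For $j\ge n$, we have $P_j=qQ_{j-1}$ and $P_{j+1}=pP_j$. Thus $\sum_jP_j=1$, and the last maximizer $r=\thr$ is $n-1$ or $n$. Moreover,
\begin{align*}
P^*>P_{r+1}=qQ_{r-1}-qP_r\ge pP_r=pP^*.
\end{align*}
So \eqref{eq:explicit} defines $\beta\in[0,1)$.

Let $v=P_1/q$, so that $v\le\Bs$. We claim that
\begin{align}
P_j=\begin{cases}\min\{(1-p^j)v,\ P^*\},&j\le r,\\ P^*(p+q\beta)p^{j-r-1},&j>r.\end{cases}\label{eq:shape}
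\end{align}
The second line holds because $r+1\ge n$. The first is trivial if $r=1$. If $r\ge2$, then $n\ge2$, so $v=\min\{\Bs,\Bt\}$ and $C_j=\min\{(1-p^j)v,q\Bt\}$. For $j<r$, the claim follows from $P_j=C_j\le P^*\le q\Bt$. For $j=r$, it follows from $P^*\le C_r\le(1-p^r)v$. In particular $P^*/v\in[q,1-p^r]$, so \eqref{eq:explicit} defines $\tht$ and $\alpha$, and the policy has $d=P^*/v$.

\emph{(c) Attainment.} Under this policy, $\Pr(I+1\le j)=\min\{1-p^j,d\}/d$, so $I+1\le r$. Hence $W(I+1)$ is $r+1$ with probability $\beta$, and $r$ otherwise. By \eqref{eq:density},
\begin{align*}
\Pr(\lfloor\Delta_\theta\rfloor=j)=\eta\Pr\big(I+1\le j<W(I+1)+D\big)=
\begin{cases}\eta\min\{1-p^j,d\}/d,&j\le r,\\ \eta(p+q\beta)p^{j-r-1},&j>r.\end{cases}
\end{align*}
By \eqref{eq:shape}, this equals $\eta P_j/P^*$. Summing over $j$ gives $\eta=P^*$, so $\lfloor\Delta_\theta\rfloor$ has the law $(P_j)$. By Lemma~\ref{lem:perf}, the averages in \eqref{eq:tail} tend to $Q_j$, and the rates are $\eta/d=v\le\Bs$ and $\eta/q\le\Bt$.

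Finally, the penalty in slot $k$ is $\int_{\Delta(k)}^{\Delta(k)+1}f$. This is a nonnegative combination of the indicators $\mathbf 1\{\Delta(k)>j\}$, $j\ge0$. The remaining claims follow from \eqref{eq:tail}, Fatou's lemma and Lemma~\ref{lem:perf}.

\subsection{Proof of Proposition~\ref{prop:power}}\label{app:power}
The states are the integer pairs $(i,j)$ with $1\le i<j$, and the pairs $(\infty,j)$ with $j\ge1$. Multiply all costs by $32$. Sensing then costs $44$, the two power levels cost $16$ and $140$, and the target average is $112$. Put
\begin{align*}
(V_1,V_2,V_3,V_4)=(0,80,138,192),\qquad V_j=32j+72\quad(j\ge5).
\end{align*}
Let $h(i,j)=V_j$, except that $h(1,2)=77$, $h(1,3)=136$ and $h(1,4)=188$.

The table lists the energy cost of each action plus the expected next value of $h$. Its four columns are $h(i+1,j+1)$, $\ 16+\frac12(V_{i+1}+h(i+1,j+1))$, $\ 60+\frac12h(1,j+1)$ and $184$. Rows with a variable $i$ include $i=\infty$, where resending is unavailable.
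\begin{center}
\begin{tabular}{l|cccc}
state&sleep&resend, low&sense, low&sense, high\\\hline
$(\infty,1)$&$\mathbf{80}$&--&$98.5$&$184$\\
$(\infty,2)$&$138$&--&$\mathbf{128}$&$184$\\
$(1,2)$&$138$&$\mathbf{125}$&$128$&$184$\\
$(1,3)$&$192$&$\mathbf{152}$&$154$&$184$\\
$(i,3)$, $i\ge2$&$192$&$181$&$\mathbf{154}$&$184$\\
$(1,4)$&$232$&$\mathbf{172}$&$176$&$184$\\
$(i,4)$, $i\ge2$&$232$&$\ge201$&$\mathbf{176}$&$184$\\
$(i,j)$, $j\ge5$&$\ge264$&$\ge188$&$\ge192$&$\mathbf{184}$
\end{tabular}
\end{center}
Two actions are omitted. Resending at high power gives at least $220$. Sensing and then sleeping gives $44+h(1,j+1)$, which exceeds the sleep entry. So each state has a unique minimizing action, shown in bold. In every row, $h(i,j)$ equals $32j-112$ plus the bold entry.

Under the bold policy, the time between visits to $(\infty,2)$ has mean $21/8$, and its unscaled cost has mean $147/16$. The average cost is therefore $7/2$.

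Now take any stationary policy, possibly randomized, with cost at most $7/2$. Its time-averaged AoIR has bounded mean, and only finitely many states have a given AoIR. So its time-averaged state distributions are tight. Any limit point $\xi$ is invariant, and by Fatou's lemma the mean cost under $\xi$ is at most $7/2$. In particular, $h$ is $\xi$-integrable, so its expected one-step change under $\xi$ is zero. The mean scaled cost is thus $112$ plus the mean excess of the chosen entry over the bold one. Hence only bold actions are used on the support of $\xi$.

From any state, bold actions lead with positive probability to an AoIR of at least $5$, and then along
\begin{align*}
(\infty,1)\to(\infty,2)\to(1,3)\to(2,4)\to(1,5).
\end{align*}
So $(1,3)$ and $(1,5)$ lie in the support. The policy surely resends in the first and surely senses in the second. A two-thresholds policy cannot do this, because whenever it transmits, its probability of resending depends only on the AoIT.

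\end{document}
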